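# From local to global controllability: evolution equations and irreversible systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A control system is called locally controllable when every state is interior to its own attainable set. For smooth systems on connected finite-dimensional manifolds this is known to imply controllability. We prove the same implication for semilinear evolution equations in Hilbert spaces, with locally Lipschitz coefficients, bounded control operators, and unconstrained $L^2$ controls entering affinely. It can fail if one scalar input is saturated or acts through the boundary. For systems on connected manifolds without boundary that are well posed only forward in time, the implication holds in dimensions one and two, and has a counterexample on every smooth manifold of higher dimension. For such systems, localized local controllability implies controllability in every finite dimension.

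**Keywords:** local controllability, controllability, evolution equations, irreversible systems

## 1. Introduction

Let $M$ be a connected metrizable space. Let $\mathcal U$ be a class of controls $u:[0,T]\to U$, $T\ge0$, stable under concatenation and under restriction to subintervals (translated so as to start at $0$). A *well-posed system* on $M$ is a family of maps $(t,x)\mapsto\phi(t,x,u)\in M$, $u\in\mathcal U$, each continuous on a relatively open subset of $[0,T]\times M$ containing $\{0\}\times M$, such that
$$
\phi(0,x,u)=x,\qquad \phi(t,x,u)=\phi\big(t-s,\phi(s,x,u|_{[0,s]}),u|_{[s,t]}\big)\quad(0\le s\le t\le T).\tag{C}
$$
In the second identity each side is defined whenever the other is. Nothing is required backward in time, so trajectories may merge.

The *attainable set* $\mathcal A_x$ consists of all points $\phi(t,x,u)$. We write $\mathcal A_x^{\le T}$ for those reached in time at most $T$, and $\mathcal A_{x,\Omega}$ for those reached without leaving an open set $\Omega\ni x$. The system is *controllable* if $\mathcal A_x=M$ for all $x$, and *locally controllable* if
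$$
x\in\operatorname{Int}\mathcal A_x\qquad\forall x\in M.
$$
Requiring this of every $\mathcal A_x^{\le T}$, $T>0$, defines *small-time* (ST-) local controllability. Requiring it of every $\mathcal A_{x,\Omega}$ defines *localized* (L-) local controllability.

Bacciotti and Stefani [BS83] asked whether ST-local controllability implies controllability. For smooth systems on finite-dimensional manifolds, local controllability is already enough. This goes back to Kupka and Sallet [KS83] in the compact case and to Grasse [Gra85, Gra95] in general. Boscain, Cannarsa, Franceschi and Sigalotti [BCFS23] gave a direct proof, which builds submanifolds of increasing dimension and pulls them back by the flows. The induction has no end for a partial differential equation, and the pullback is unavailable for an irreversible system. The aim of this paper is to find out what happens in these two situations.

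Let $H\ne\{0\}$ and $E$ be real Hilbert spaces, and let $M\subset H$ be open and connected. Consider the mild solutions in $M$ of
$$
\dot x=Ax+f(x)+B(x)u(t),\qquad u\in L^2([0,T],E),\tag{E}
$$
where $A$ generates a strongly continuous semigroup $S(t)$, and $f:M\to H$ and $B:M\to\mathcal L(E,H)$ are locally Lipschitz. By the usual contraction argument, (E) is well posed and its solutions also depend continuously on $u$.

**Theorem 1.** *For system* (E) *the following are equivalent:*

*(a) the system is controllable;*

*(b) the system is locally controllable;*

*(c) every attainable set has nonempty interior, and every state lies on a closed trajectory of positive duration.*

No compactness, no condition on linearized systems, and no uniformity in $x$ are assumed. The class (E) contains, with internal controls, the cubic wave equation in the energy space of a bounded three-dimensional domain, and Schrödinger equations with polynomial nonlinearity in $H^s(\mathbb T^d)$, $s>d/2$. Each of (a)–(c) forces $S(t)$ to be onto (Lemma 10), so for parabolic equations all three fail.

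In finite dimension we treat all well-posed systems, with any dependence on the control and any control set. Manifolds are second countable and have no boundary.

**Theorem 2.** *Consider a well-posed system on a connected topological manifold $M$ of dimension $n\ge1$.*

*(a) If the system is locally controllable, then $N=M\setminus\bigcap_{x\in M}\mathcal A_x$ is closed and nowhere dense, and is either empty or of covering dimension at least two. In particular, the system is controllable if $n\le2$.*

*(b) If the system is L-locally controllable, then it is controllable, whatever $n$.*

The restriction $n\le 2$ is sharp.

**Theorem 3.** *Let $M$ be a connected smooth manifold of dimension $n\ge3$, and let $0<\alpha<1$. There exist locally $\alpha$-Hölder vector fields $f_1,\dots,f_m$, smooth outside four points and one-sided Lipschitz in coordinates near these points, such that*
$$
\dot x=\sum_{i=1}^m u_i(t)f_i(x),\qquad u(t)\in[0,1]^m,
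$$
*is well posed, locally controllable, and not controllable. The set $N$ has dimension two. With $u(t)\in[0,\infty)^m$ the system is ST-locally controllable and still not controllable. These statements hold both for piecewise constant and for bounded measurable controls.*

When velocities are locally bounded uniformly in the control, ST-local controllability implies L-local controllability. Theorems 2 and 3 therefore answer the question of [BS83] for well-posed ordinary differential equations: positively for bounded velocities, and negatively in general.

| Class of systems | Local $\Rightarrow$ global? | Source |
|---|---|---|
| smooth, finite dimension | yes | [Gra85, Gra95, BCFS23] |
| (E) | yes | Theorem 1 |
| (E) with one saturated input | no | Example 8 |
| (E) with one boundary input | no, even if L-local | Example 9 |
| well posed, $n\le2$ | yes | Theorem 2(a) |
| well posed, $n\ge3$ | no, even if ST-local | Theorem 3 |
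| well posed, L-local, $n<\infty$ | yes | Theorem 2(b) |

*Table 1. Validity of the implication.*

### Key steps of the proofs

Call $D\subset M$ *invariant* if $\mathcal A_x\subset D$ for all $x\in D$. The first step needs only continuity.

**Lemma 4.** *If a well-posed system is locally controllable, then its attainable sets are open and dense, and its only closed invariant sets are $\emptyset$ and $M$. If moreover $M$ is a manifold, then $\bigcap_x\mathcal A_x$ is itself an attainable set.*

It remains to decide whether a trajectory can leave the complement of an attainable set. For (E), the key fact is that if one can stay in this complement, then one must.

**Lemma 5.** *Assume that $S(1)$ is onto. Let $D$ be open and invariant for* (E), *and let $N=M\setminus D$. If every point of $N$ is the initial point of a trajectory of positive duration contained in $N$, then $N$ is invariant.*

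On manifolds we use singular homology with coefficients in $\mathbb Z_2$. Let $D$ be invariant, let $\Omega$ be open, and let $\omega$ be a linear form on $H_k(\Omega,\Omega\cap D)$. Define $\operatorname{supp}\omega$ as the set of $x\in\Omega$ such that, for every open $W$ with $x\in W\subset\Omega$, the form $\omega$ does not vanish identically on the image of $H_k(W,W\cap D)$.

**Lemma 6.** *For every well-posed system, $x\in\operatorname{supp}\omega$ implies $\mathcal A_{x,\Omega}\subset\operatorname{supp}\omega$.*

These supports replace the submanifolds of the smooth proof. Homology classes are pushed forward, so no flow has to be inverted.

Several ingredients come from earlier work. The density statement in Lemma 4 and its proof are those of [BCFS23]. Lemma 10 is a semilinear version of a result of Louis and Wexler [LW83]. Proving invariance by minimizing a perturbed squared distance is a standard method of proximal analysis [CLSW98]. A closed orbit criterion related to Theorem 1(c) appears in [Mar10], for compact manifolds and under a rank condition. The use of local homology in an extremal degree comes from homological dimension theory (see [Bre97]). For $C^1$ systems, Theorem 2(b) also follows from [Gra92], as observed in [BCFS23].

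## 2. On the limits of the implication

**Example 7** (an irreversible system; proof of Theorem 3). The unreachable set will be the union of two discs bounded by linked circles. We first work in $\mathbb R^n$. Let $e$ be the third vector of the canonical basis, and let
$$
\iota(x)=(x_2,x_1,-x_3,x_4,\dots,x_n).
$$
Let $P_1$ be the closed disc of center $-e$ and radius $2$ in the $(x_1,x_3)$-plane. Set $P_2=\iota(P_1)$ and $N=P_1\cup P_2$. The discs meet along the segment $Y=[-e,e]$.

*The vector fields.* Choose $\beta\in(0,1/4]$ with $1-2\beta\ge\alpha$, and a smooth function $\theta_2\ge0$ vanishing exactly on $P_2$. Put
$$
\sigma=x_2^2+(x_3-1)^2(x_3-\tfrac12)^2+\sum_{i\ge4}x_i^2,\qquad \varrho=x_1^2+\sigma^2,\qquad h=x_1\varrho^{-\beta},
$$
with $h=0$ on $\Sigma_1=\{\varrho=0\}=\{e/2,e\}$. Let $Q_1=(x_3+1)\partial_1-x_1\partial_3$, which generates the rotations of $P_1$. We use the fields
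$$
X_1(x)=x+e,\qquad \pm\theta_2Q_1,\qquad Z_1=-hQ_1,
$$
and their images $X_2$, $\pm\theta_1Q_2$, $Z_2$ under $\iota$. They are all smooth, except $Z_1$ on $\Sigma_1$ and $Z_2$ on $\Sigma_2=\{-e/2,-e\}$.

Identify $\mathbb R^n$ with a chart of $M$, and multiply these fields by a compactly supported smooth function equal to $1$ on $\{|x|\le5\}$. Add the fields $\pm\theta V_j$, where $\theta$ is smooth and vanishes exactly on $N$, and the $V_j$ are finitely many smooth fields spanning $TM$. This is the list $f_1,\dots,f_m$.

*Well-posedness.* Write $x=(x_1,x')$. Since $\sigma$ is a sum of squares, $|\nabla\sigma|\le C\sigma^{1/2}$ locally. Hence, locally and for $x_1\neq0$,
$$
|h|\le|x_1|^{1-2\beta},\qquad 0\le\partial_1h\le|x_1|^{-2\beta},\qquad|\nabla_{x'}h|\le C|x_1|\sigma^{3/2}\varrho^{-\beta-1}\le C\varrho^{1/4-\beta}.
$$
Thus $h$ is locally $\alpha$-Hölder, nondecreasing in $x_1$ and locally Lipschitz in $x'$, while $x_1h$ is locally Lipschitz. As $x_3+1>0$ near $\Sigma_1$, the field $Z_1=-(x_3+1)h\,\partial_1+x_1h\,\partial_3$ satisfies there
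$$
\langle Z_1(x)-Z_1(y),x-y\rangle\le L|x-y|^2.
$$
The same holds for $Z_2$ near $\Sigma_2$. The controls being nonnegative, Carathéodory's theorem and Gronwall's lemma give well-posedness.

*No trajectory enters $N$.* Suppose that a trajectory starting outside $N$ first meets $N$ at $q$. The sets $\Sigma_1,\Sigma_2$ are disjoint and lie in $P_1\cap P_2$, so by symmetry we may assume $q\in P_1\setminus\Sigma_2$. Let $d$ be the distance to the convex set $P_1$, and $\pi$ the projection onto it. Outside $P_1$ we have $\nabla d(x)=(x-\pi x)/d(x)$. Near $q$:

- $X_1d\ge0$ and $X_2d\ge0$, because $\langle x-\pi x,x-c\rangle\ge0$ for $c=\pm e\in P_1$;
- the multiples of $Q_1$, including $Z_1$, annihilate $d$;
- all the other fields are smooth and vanish on $P_1$, so their norm is at most $Ld$.

Hence $\dot d\ge-Cd$ just before the trajectory reaches $q$. This contradicts $d(q)=0$.

The set $N$ is compact and star-shaped in the chart, so $M\setminus N$ is connected. Using the fields $\pm\theta V_j$ we obtain
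$$
\mathcal A_x=M\setminus N\qquad\text{for }x\notin N.\tag{1}
$$

*From $N$ everything is attainable.* For $0<r\le2$, let $C_r\subset P_1$ be the circle of center $-e$ and radius $r$. It meets $P_2$ only at its top $(r-1)e$, and the fields $\pm\theta_2Q_1$ join any two of its other points. For $r\in\{3/2,2\}$ the top can be reached as well. Indeed, $Z_1$ is tangent to $C_r$, and $\sigma=O(x_1^4)$ on $C_r$ near the top. Along $Z_1$ we thus have $\frac{d}{dt}|x_1|\le-c|x_1|^{1-2\beta}$ there, with $c>0$, and $x_1$ vanishes in finite time.

Start from $te$ with $|t|<1$. With $X_1$ and $X_2$ one reaches the whole segment $[-4e,4e]$. It contains $Y$, the bottom of each $C_r$, and points outside $N$. One therefore reaches $P_1$, by symmetry $P_2$, and by (1) all of $M$.

Start now from $P_1\setminus Y$. The field $X_1$ leads to $C_2\setminus\{e\}$, and from there one reaches $e$. From $e$, the field $X_1$ leads to $5e/2\in\iota(C_{3/2})$, and along this circle one reaches $-e/2$. This brings us to the previous case. The points of $P_2\setminus Y$ and the point $-e$ are handled symmetrically. Thus
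$$
\mathcal A_x=M\qquad\text{for }x\in N.\tag{2}
$$

By (1) and (2), the system is locally controllable and not controllable. With controls in $[0,\infty)^m$ the same proof applies, and rescaling time gives $\mathcal A_x^{\le T}=\mathcal A_x$ for all $T>0$. This proves Theorem 3. $\square$

**Example 8** (a smooth system in a Hilbert space, with one saturated input). Let $(e_i)$ be the canonical basis of $\ell^2=\ell^2(\mathbb Z)$. Let $H_k$ be the closed span of $\{e_i: i\ge k\}$, and $\Pi$ the orthogonal projection onto $H_1$. There is a bounded real operator $J$ with $e^Je_i=e_{i-1}$ for all $i$: take the Fourier multiplier given by the principal logarithm of the symbol of the shift.

Let $\chi,\psi\ge0$ be smooth functions on $\mathbb R/\mathbb Z$, supported in $(0,\frac12)$ and $(\frac12,1)$, with integrals $\pi/2$ and $1$ respectively. Define a closed set $N\subset M=\mathbb R/\mathbb Z\times\ell^2$ by its slices
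$$
N_s=\Big\{y\in H_0:\ |\arctan y_0|\le\int_s^{1/2}\chi\Big\}\quad(0\le s\le\tfrac12),\qquad N_s=e^{(\int_{1/2}^s\psi)J}H_1\quad(\tfrac12\le s\le1).
$$
The two formulas agree, giving $N_{1/2}=H_1$ and $N_0=N_1=H_0$. Let $\theta$ be a smooth function vanishing exactly on $N$, obtained by summing small multiples of countably many radial bump functions. Consider
$$
(\dot s,\dot y)=\Big(1,\ \psi(s)Jy+\chi(s)\big(c\,(1+y_0^2)e_0+\Pi v\big)\Big)+\theta(s,y)\,w,
$$
with controls $c\in[-1,1]$, $v\in\ell^2$ and $w\in\mathbb R\times\ell^2$.

If $w=0$ and $0\le s\le\frac12$, then $\frac d{dt}\arctan y_0=c\chi(s)$. It follows that solutions with $w=0$ issued from $N$ stay in $N$ backward in time. They then solve the equation for every $w$, so by backward uniqueness no trajectory enters $N$. Outside $N$ all velocities are available. Moreover, $M\setminus N$ is connected, since it is open and its slices are nonempty and connected (each $N_s$ lies in a closed subspace of infinite codimension). Hence (1) holds.

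From any point of $N$, a constant $c$ leads to $\{0\}\times H_0$. During the next turn, constant $c$ and $v$ lead to any point of $\{\frac12\}\times H_1$, and hence to any point of $N$ with $\frac12\le s\le1$. A point $(s,y)\in N$ with $0<s<\frac12$ is then reached from $(0,y)$ with zero controls. So is the point $(\frac12,e_0)\notin N$, from $(0,e_0)$. Hence (2) holds, and the system is locally controllable but not controllable.

Add a variable $r>0$ whose derivative is a free control, and read $(r,s)$ as polar coordinates. The system is then of the form (E), with $A=0$ and smooth coefficients, apart from the constraint $|c|\le1$.

**Example 9** (one boundary input). In $H=L^2(0,\infty)$ consider
$$
\partial_tg+\partial_\xi g=\|g\|\,v(t,\xi),\qquad g(t,0)=u_0(t),\qquad (u_0,v)\in L^2([0,T],\mathbb R\times H).
$$
With $S(t)$ the right shift, this is the well-posed system
$$
g(t)=S(t)g(0)+u_0(t-\cdot)\mathbf 1_{(0,t)}+\int_0^tS(t-s)\|g(s)\|v(s)\,ds.
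$$
The first two terms are orthogonal and $S(t)$ is isometric. Applying the formula on $[t,T]$, we see that $g(T)=0$ implies $\|g(t)\|\le\int_t^T\|g\|\|v\|$, and so $g\equiv0$. The system is not controllable.

Now let $0\notin[g_0,g_1]$, and put $k=S(T)^*g_1-g_0$. The boundary value $u_0(t)=g_1(T-t)$ and the source term $S(t)k/T$ produce
$$
g(t)=S(t)\big(g_0+\tfrac tTk\big)+g_1(T-t+\cdot)\mathbf 1_{(0,t)},\qquad g(T)=g_1.
$$
For small $T$ this curve is uniformly close to the segment $[g_0,g_1]$. It therefore avoids $0$, and is the trajectory for $v=S(t)k/(T\|g\|)$. From $0$, a short pulse $u_0=\pm1$ gives a small state $g_0\neq0$. For a given $g_1\ne0$, one of the two signs ensures $0\notin[g_0,g_1]$. The system is thus ST- and L-locally controllable. In particular, Theorem 2(b) fails in infinite dimension.

## 3. Proofs

### 3.1. Preliminaries

Attainable sets are invariant. If $D$ is invariant, then by (C)
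$$
\text{a trajectory that ends in }M\setminus D\text{ is contained in }M\setminus D.\tag{3}
$$
We use the following classical results.

- **(F1)** Let $\Gamma$ be a nonempty closed bounded subset of a Hilbert space, and let $V:\Gamma\to\mathbb R$ be continuous and bounded below. Then there are arbitrarily small $p$ such that $V+\langle p,\cdot\rangle$ attains its minimum on $\Gamma$. This is Stegall's principle [CLSW98, Ch. 1, Thm. 5.2].
- **(F2)** If $C$ is closed in an $n$-manifold $W$, then $H_{n-j}(W,W\setminus C)\cong H^j_c(C)$, compatibly with inclusions of open subsets of $W$ [Spa66, §6.9]. Here $H_c^j$ is Alexander–Spanier cohomology with compact supports and coefficients in $\mathbb Z_2$.
- **(F3)** A subset of an $n$-manifold with empty interior has dimension at most $n-1$ [HW41, Ch. IV]. A locally compact separable metric space of dimension at most one has $H_c^2=0$ [Bre97, §II.16].
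- **(F4)** The image of a nonconstant path $[0,1]\to M$ is an arc, is a simple closed curve, or contains a simple triod [Nad92, 8.40]. A simple triod is a union of three arcs with a common endpoint and otherwise disjoint.

### 3.2. Density of the attainable sets

*Proof of Lemma 4.* Local controllability makes every invariant set open. By connectedness, a closed invariant set is $\emptyset$ or $M$. The closure of an invariant set is invariant, because each $\phi(t,\cdot,u)$ is continuous on an open domain. Hence every $\mathcal A_x$ is dense.

Let $M$ be a manifold, let $(O_j)$ be a countable basis of nonempty open sets, and put $D=\bigcap_x\mathcal A_x$. The sets $F_j=\{x:O_j\subset\mathcal A_x\}$ cover $M$. By Baire's theorem, some $F_j$ is dense in a nonempty open set. Every attainable set, being open and dense, meets this $F_j$ and therefore contains $O_j$. So $D$ is nonempty and invariant, and $D=\mathcal A_y$ for any $y\in D$. $\square$

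### 3.3. Lifting the evolution equation

**Lemma 10.** *If some attainable set $\mathcal A_x$ of* (E) *has nonempty interior, then $S(1)$ is onto.*

*Proof.* Along any trajectory, $f+Bu$ is square integrable. Hence $\mathcal A_x\subset\bigcup_{k\ge1}(K_k+C_k)$, where
$$
K_k=\{S(t)x:0\le t\le k\},\qquad C_k=\Big\{\int_0^kS(s)w(s)\,ds:\ \|w\|_{L^2([0,k],H)}\le k\Big\}.
$$
The set $K_k$ is compact and $C_k$ is weakly compact, so their sum is closed. By Baire's theorem, some $K_k+C_k$ contains a closed ball of center $x_0$ and radius $\rho>0$. For a unit vector $\xi$, decomposing $x_0+\rho\xi$ and taking the scalar product with $\xi$ gives
$$
\rho\le\max_{y\in K_k}\langle\xi,y-x_0\rangle+k\Big(\int_0^k|S(s)^*\xi|^2ds\Big)^{1/2}.\tag{4}
$$

If $S(1)$ is not onto, neither is $S(1/j)$. There are then unit vectors $\xi_j$ with $|S(1/j)^*\xi_j|\le1/j$. For $\xi=\xi_j$ the integral in (4) tends to $0$, by dominated convergence. Also,
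$$
|\langle\xi_j,y\rangle|\le|y|/j+|y-S(1/j)y|\to0
$$
uniformly for $y$ in compact sets. This contradicts (4). $\square$

Assume now that $S(1)$ is onto. Choose a bounded right inverse $R$ of it, and set $R(t)=S(1-t)R$. Then $S(t)R(s)=S(t-s)$ for $0\le s\le t\le1$. On $\mathcal O=\{(t,z)\in[0,1]\times H:S(t)z\in M\}$ consider
$$
\dot z=a(t,z)+b(t,z)u(t),\qquad a(t,z)=R(t)f(S(t)z),\quad b(t,z)=R(t)B(S(t)z).\tag{5}
$$
The coefficients are locally bounded and locally Lipschitz in $z$. The maps $a$ and $b(\cdot,\cdot)v$, for $v\in E$, are continuous. Thus (5) has unique local solutions in both directions of time.

If $z$ solves (5) on $[t_0,t_1]$, then $x(t)=S(t)z(t)$ satisfies
$$
x(t)=S(t-t_0)x(t_0)+\int_{t_0}^tS(t-s)\big(f(x(s))+B(x(s))u(s)\big)ds.
$$
So $x$ is a trajectory of (E) with the same control. Conversely, a trajectory $x$ on $[0,T]$, $T\le1$, comes from the solution $z(t)=x(0)+\int_0^tR(s)\big(f(x(s))+B(x(s))u(s)\big)ds$.

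*Remark 11.* This lift has two consequences.

(i) Every $x\in M$ is the endpoint of a trajectory of positive duration. To see this, solve (5) backward from $(1,Rx)$.

(ii) The interior of an invariant set is invariant. Indeed, for $T\le1$ the map $\phi(T,\cdot,u)$ is the flow of (5), a homeomorphism between open sets, followed by the surjective operator $S(T)$. It is therefore open, and by (C) the same is true for all $T$.

### 3.4. Invariance of the complement

*Proof of Lemma 5.* The set $N$ is closed in $M$, and piecewise constant controls are dense in $L^2$. It is thus enough to prove invariance under each constant control $u_*$. Replacing $f$ by $f+Bu_*$ does not change the set of trajectories, so we take $u_*=0$. Since $N$ is closed, it suffices to fix $x_*\in N$ and show that its free trajectory stays in $N$ for a short time.

Choose $r,L>0$ and $\tau\in(0,1]$, with $L\tau\le r$, such that
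$$
\mathcal Q=[0,\tau]\times\{z:|z-x_*|\le3r\}\subset\mathcal O
$$
and such that, on $\mathcal Q$, both $a$ and $b$ are bounded by $L$ and $L$-Lipschitz in $z$. Let $z_*$ solve (5) on $[0,\tau]$ with $u=0$ and $z_*(0)=x_*$. It is of class $C^1$, and $|z_*-x_*|\le r$. Suppose by contradiction that $S(T)z_*(T)\in D$ for some $T\in(0,\tau]$.

*Step 1: choice of a point.* Set
$$
\Gamma=\{(t,z)\in\mathcal Q:\ t\le T,\ S(t)z\in N\},\qquad\Gamma_0=\{(t,z)\in\Gamma:\ t=T\text{ or }|z-x_*|\ge2r\},
$$
and $V(t,z)=e^{-2Lt}|z-z_*(t)|^2$. The set $\Gamma$ is closed and bounded, and it contains $(0,x_*)$. Since $D$ is open, $V\ge c$ on $\Gamma_0$ for some $c>0$. Put $\eta=c/(2T)$.

By (F1), there is $(q,p)\in\mathbb R\times H$ with
$$
|q|+L|p|\le\eta/2,\qquad T|q|+3r|p|<c/2,
$$
such that
$$
\Phi(t,z)=V(t,z)-\eta t+qt+\langle p,z-x_*\rangle
$$
attains its minimum $\mu$ over $\Gamma$ at some point $(t_0,z_0)$. We have $\Phi(0,x_*)=0$ and $\Phi>0$ on $\Gamma_0$. Therefore $(t_0,z_0)\notin\Gamma_0$.

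Denote by $\nabla$ the gradient in $z$. On $\mathcal Q$,
$$
\partial_tV+\langle\nabla V,a\rangle=-2LV+2e^{-2Lt}\langle z-z_*,a(t,z)-a(t,z_*)\rangle\le0,
$$
and hence
$$
\partial_t\Phi+\langle\nabla\Phi,a\rangle\le-\eta/2.\tag{6}
$$

*Step 2: the control has little effect near the minimum.* We claim that there is $C>0$ such that
$$
|b^*\nabla\Phi|^2\le4C(\Phi-\mu)\qquad\text{at every }(t,z)\in\Gamma\setminus\Gamma_0\text{ with }t>0.\tag{7}
$$

Fix such a point, and $v\in E$ with $L|v|\le r/2$. For small $\varepsilon>0$, solve (5) backward from $(t,z)$ on $[t-\varepsilon,t]$, with the constant control $-v/\varepsilon$. The solution moves by at most $L(\varepsilon+|v|)\le r$, so it stays in $\mathcal Q$. Let $\zeta_\varepsilon$ be its value at $t-\varepsilon$. By (3), $(t-\varepsilon,\zeta_\varepsilon)\in\Gamma$. The integral form of (5) gives
$$
|\zeta_\varepsilon-z-b(t,z)v|\le L\varepsilon+L^2(\varepsilon+|v|)|v|+\sup_{t-\varepsilon\le s\le t}|b(s,z)v-b(t,z)v|,
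$$
and the right-hand side tends to $L^2|v|^2$ as $\varepsilon\to0$.

The function $\Phi$ is Lipschitz on $\mathcal Q$ and satisfies
$$
\Phi(t,z+w)\le\Phi(t,z)+\langle\nabla\Phi(t,z),w\rangle+|w|^2.
$$
Let $G$ be a bound for $|\nabla\Phi|$ on $\mathcal Q$, and put $C=L^2\max(G+1,G/r)$. Letting $\varepsilon\to0$ in $\mu\le\Phi(t-\varepsilon,\zeta_\varepsilon)$, we obtain at $(t,z)$
$$
\mu\le\Phi+\langle b^*\nabla\Phi,v\rangle+C|v|^2.
$$
The vector $v=-b^*\nabla\Phi/(2C)$ satisfies $L|v|\le r/2$, and this choice gives (7).

*Step 3: no control keeps the minimizer in $N$.* By assumption, some control $u\in L^2$, which we start at time $t_0$, keeps $S(t_0)z_0$ in $N$ for a positive time. Let $z(\cdot)$ be the corresponding solution of (5) from $(t_0,z_0)$. Then $(t,z(t))\in\Gamma\setminus\Gamma_0$ for $t\ge t_0$ close to $t_0$.

The function $\delta(t)=\Phi(t,z(t))-\mu$ is absolutely continuous and nonnegative, and $\delta(t_0)=0$. By (6) and (7), almost everywhere,
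$$
\dot\delta\le-\frac\eta2+2\sqrt{C\delta}\,|u|\le-\frac\eta4+\frac{4C}{\eta}|u|^2\delta.
$$
Since $|u|^2$ is integrable, the function $\delta(t)\exp\big(-\frac{4C}\eta\int_{t_0}^t|u|^2\big)$ is strictly decreasing. It vanishes at $t_0$, so it is negative afterwards. This is a contradiction. $\square$

### 3.5. Invariance of supports and of arcs

*Proof of Lemma 6.* Let $x\in\operatorname{supp}\omega$, and suppose that $\phi(t,x,u)\in\Omega$ for $0\le t\le T$. Let $W'\subset\Omega$ be an open neighborhood of $\phi(T,x,u)$. Choose an open neighborhood $W$ of $x$ such that $\phi(\cdot,\cdot,u)$ maps $[0,T]\times W$ into $\Omega$ and $\{T\}\times W$ into $W'$.

As $D$ is invariant, the maps $\phi(t,\cdot,u)$ form a homotopy of maps of pairs
$$
(W,W\cap D)\to(\Omega,\Omega\cap D).
$$
It starts at the inclusion and ends at a map that factors through $(W',W'\cap D)$. So the image of $H_k(W,W\cap D)$ in $H_k(\Omega,\Omega\cap D)$ is contained in the image of $H_k(W',W'\cap D)$. The form $\omega$ is nonzero on the first image, hence on the second. $\square$

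**Lemma 12.** *Let $M$ be an $n$-manifold, and let $N\subset M$ be closed, of dimension at most one, with invariant complement. If $I\subset N$ is an arc, then every trajectory starting from a point of $I$ other than its endpoints stays in $I$ for small times.*

*Proof.* Let $\Omega$ be $M$ minus the endpoints of $I$. By (F2), inclusion defines a linear form
$$
\omega:H_{n-1}(\Omega,\Omega\setminus N)\to H_{n-1}(\Omega,\Omega\setminus I)\cong H^1_c(I\cap\Omega)=\mathbb Z_2.
$$
For $W\subset\Omega$ open, the induced form on $H_{n-1}(W,W\setminus N)$ is the composition
$$
H_{n-1}(W,W\setminus N)\to H_{n-1}(W,W\setminus I)\to H_{n-1}(\Omega,\Omega\setminus I).
$$
The first map is onto, because the next term in the exact sequence of the triple is
$$
H_{n-2}(W\setminus I,W\setminus N)\cong H_c^2\big((N\cap W)\setminus I\big)=0
$$
by (F2) and (F3). The second map is the extension map $H_c^1(I\cap W)\to H^1_c(I\cap\Omega)$, which is nonzero exactly when $W$ meets $I$. Thus $\operatorname{supp}\omega=I\cap\Omega$, and Lemma 6 applies. $\square$

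### 3.6. Conclusion

*Proof of Theorem 1.* It is clear that (a) implies (c). Under (b) or (c), Lemma 10 shows that $S(1)$ is onto.

Assume (c) and fix $y\in M$. The set $D=\operatorname{Int}\mathcal A_y$ is nonempty, and it is invariant by Remark 11(ii). By (3), a closed trajectory based at a point of $N=M\setminus D$ stays in $N$. By Lemma 5, $N$ is invariant. Since $\mathcal A_y$ meets $D$, we must have $y\in D$. This proves (b).

Assume (b), and let $D=\mathcal A_y$, $N=M\setminus D$ and $x\in N$. If $x$ is not isolated in $N$, then it can be steered to another point of $N$, and by (3) the trajectory lies in $N$. If $x$ is isolated in $N$, then the trajectory ending at $x$ given by Remark 11(i) lies in $N$, so it is constant. In both cases a trajectory of positive duration starts at $x$ and stays in $N$. By Lemma 5, $N$ is invariant, and by Lemma 4 it is empty. This proves (a). $\square$

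*Proof of Theorem 2(a).* By Lemma 4, $N$ is closed and nowhere dense, and its complement is invariant. In view of (F3), it remains to exclude that $N\neq\emptyset$ and $\dim N\le1$. Suppose that this is the case.

We first note that $N$ contains no simple triod. The center $c$ of a triod is an inner point of three arcs whose intersection is $\{c\}$. By Lemma 12 and (C), all trajectories from $c$ would be constant, contrary to local controllability.

Next, for every state $x$, every control $u$ of positive duration and every small $T>0$,
$$
\text{there exists }\xi\in M\text{ with }\phi(T,\xi,u)=x.\tag{8}
$$
Indeed, take a chart centered at $x$ and a small closed ball around the origin. For small $T$ the map $\xi\mapsto\xi-\phi(T,\xi,u)$ sends this ball into itself. It has a fixed point by Brouwer's theorem.

By Lemma 4, some trajectory leaves $N$. Its last point $x$ in $N$ admits a control $v$ with $\phi(t,x,v)\notin N$ for all small $t>0$. By Lemma 12, $x$ is not an inner point of any arc in $N$. Applying (8) to $v$ gives a trajectory ending at $x$. It lies in $N$ by (3), and it is not constant by the choice of $v$. Hence $x$ is not isolated in $N$.

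By local controllability, a trajectory $\gamma=\phi(\cdot,x,u)$ joins $x$ to another point of $N$. Restarting it at its last visit to $x$, we may assume $\gamma(t)\ne x$ for $t>0$. By (8), for some $T>0$ there is a trajectory $\tilde\gamma=\phi(\cdot,\xi,u)$, with the same control, such that $\tilde\gamma(T)=x$.

The set $\tilde\gamma([0,T])\cup\gamma([0,T])$ is the image of a nonconstant path in $N$. By (F4) and the preceding observations, it is an arc with endpoint $x$. Identify it with $[0,1]$, so that $x=0$. Then
$$
\gamma(0)=0\le\tilde\gamma(0),\qquad\gamma(T)>0=\tilde\gamma(T).
$$
So $\gamma(s)=\tilde\gamma(s)$ for some $s\in[0,T]$. By (C), $\gamma(T)=\tilde\gamma(T)$, a contradiction. $\square$

## Appendix A. The case of L-local controllability

We prove a statement stronger than Theorem 2(b). For smooth systems satisfying the rank condition, it is a classical consequence of Krener's theorem [Kre74].

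**Proposition 13.** *Consider a well-posed system on a topological $n$-manifold $M$, $n\ge1$. Assume that $\mathcal A_{x,\Omega}$ has nonempty interior for every open $\Omega$ and every $x\in\Omega$. Then the only dense invariant set is $M$.*

*Proof.* Let $D$ be dense and invariant. Every nonempty open $\Omega$ contains a point $x\in D$, and $\mathcal A_{x,\Omega}\subset D\cap\Omega$. So $\operatorname{Int}D$ is dense.

Suppose that some point $p$ is not in $D$, and write $\mathcal H_j(W)=H_j(W,W\cap D)$ for $W$ open. In the exact sequence
$$
\mathcal H_n(M)\to H_n(M,M\setminus\{p\})\to\mathcal H_{n-1}(M\setminus\{p\})
$$
the middle term is $\mathbb Z_2$, so one of the other two is nonzero. Let $k$ be the least integer such that $\mathcal H_k(\Omega)\ne0$ for some open $\Omega$. Fix such an $\Omega$, and a nonzero linear form $\omega$ on $\mathcal H_k(\Omega)$.

For any open sets $W_1,W_2$, the Mayer–Vietoris sequence gives an exact sequence
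$$
\mathcal H_k(W_1)\oplus\mathcal H_k(W_2)\to\mathcal H_k(W_1\cup W_2)\to\mathcal H_{k-1}(W_1\cap W_2)=0.
$$
Singular chains have compact support. By induction, for any open cover $(W_i)$ of $\Omega$, the images of the spaces $\mathcal H_k(W_i)$ therefore span $\mathcal H_k(\Omega)$. Since $\omega\neq0$, its support contains some point $x$.

By Lemma 6, $\operatorname{supp}\omega$ contains $\mathcal A_{x,\Omega}$, so it has nonempty interior. On the other hand, it misses the dense set $\operatorname{Int}D$, because $\mathcal H_k(W)=0$ whenever $W\subset D$. This is a contradiction. $\square$

An L-locally controllable system satisfies the assumption of Proposition 13, and its attainable sets are dense by Lemma 4. They are therefore all equal to $M$, which proves Theorem 2(b).
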